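\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathbf F}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\I}{\mathbf I}\newcommand{\N}{\mathbf N}\newcommand{\R}{\mathbf R}
\newcommand{\bU}{\mathbf U}\newcommand{\V}{\mathbf V}\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}\newcommand{\D}{\mathcal D}\newcommand{\M}{\mathcal M}
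\newcommand{\RR}{\mathbb R}\newcommand{\Aff}{\mathbb A}
\DeclareMathOperator{\conv}{conv}\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\title{Masked archetypal factorization with error proportional to the noise:\\
a necessary and sufficient condition that holds generically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sliding Mask Method of De Castro and Mencarelli forecasts time series by
completing a matrix whose rows are convex combinations of $K$ archetypes. Its
recovery guarantee concerns a block of missing entries and rests on a version of the
$\alpha$-uniqueness condition of Javadi and Montanari. In this paper, we determine
which condition is really needed. For any mask that allows stable completion, we
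prove that the solutions and near-solutions of mask Archetypal Matrix Factorization
(mAMF) have an error proportional to the noise \emph{if and only if} a quadratic
growth condition holds. The penalty may be as large as the noise, instead of its
square, and this is optimal. The bound extends to all stationary points in a fixed
neighborhood of the target. For $K\ge3$, the new condition holds for almost every
dataset whose convex hull lies in an open dense family of shapes, while
$\alpha$-uniqueness fails on open sets of datasets near every shape. We also give a
necessary and sufficient condition for the nonnegative estimator (mNMF).
\end{abstract}

\section{Introduction}
This article studies the recovery of archetypes from a noisy and incomplete matrix.
In the Sliding Mask Method of De Castro and Mencarelli \cite{DCM}, windows cut from
$N$ time series form the rows of an $n\times p$ matrix. The $F$ future values of the
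series fill an unobserved $N\times F$ corner, so that completing the matrix gives a
forecast. We call this pattern the \emph{block mask}. Gaps in the recorded series
hide further entries, and we therefore allow any set $\Omega$ of observed positions.

\begin{definition}[Mask and observation]
Let $\T$ set to zero the entries outside $\Omega$, and let
$\T^\perp=\mathrm{Id}-\T$. We observe
\[
\X=\T(\X_0)+\F,\qquad \X_0=\W_0\bH_0,\qquad \T(\F)=\F .
\]
The weight matrix $\W_0\in\RR^{n\times K}$ is \emph{stochastic} (nonnegative, with
unit row sums), the rows of $\bH_0\in\RR^{K\times p}$ are the \emph{archetypes}, and
the noise $\F$ is arbitrary. Throughout, the rows of $\X_0$ span an affine space of
dimension $d:=K-1\ge1$.
\end{definition}

\begin{definition}[The estimators of \cite{DCM}]
Let $\mathcal Z$ be the set of $z=(\W,\bH,\V,\N)$ with $\W\in\RR^{n\times K}$ and
$\V\in\RR^{K\times n}$ stochastic and $\T(\N)=\X$. For $\lambda>0$, consider
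\begin{equation}\tag{mAMF}\label{amf}
\min_{z\in\mathcal Z}\ \Psi(z):=\tfrac12\|\N-\W\bH\|^2+\tfrac\lambda2\|\bH-\V\N\|^2 ,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. We call $z\in\mathcal Z$ an
\emph{$\eta$-solution} if $\Psi(z)\le\inf_{\mathcal Z}\Psi+\lambda\eta^2$. The second
estimator is
\begin{equation}\tag{mNMF}\label{nmf}
\min\big\{\|\X-\T(\W\bH)\|\ :\ \W\text{ stochastic},\ \bH\ge0\big\}.
\end{equation}
\end{definition}

\subsection{Guarantees for masked factorization}
\paragraph{Our goal is to decide when the error is proportional to the noise}
The main theorem of \cite{DCM} (``Archetypes estimation'') states that global
minimizers recover $\bH_0$ within $O(\|\F\|)$. It assumes the block mask and a masked
form of $\alpha$-uniqueness. It also requires $\lambda=O(\|\F\|^2)$, unless the data
are \emph{separable}, that is, each archetype is a row of $\X_0$. General masks are
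left open there, and an extension to stationary points is conjectured.

\paragraph{Contributions}
\begin{itemize}
\item A robustness result (Theorem~\ref{thm:main}) giving a necessary and sufficient
condition, \emph{quadratic uniqueness}, for a linear error bound on the
$\eta$-solutions of \eqref{amf}. It allows the optimal range $\lambda=O(\|\F\|)$.
\item A treatment of all masks (Proposition~\ref{prop:mask}). For almost every
$\X_0$, our only requirement on $\Omega$ is that the noiseless completion be unique.
\item A genericity result (Theorem~\ref{thm:generic}). Quadratic uniqueness is
generic and $\alpha$-uniqueness is not. For generic data, the uniqueness assumption
on the archetypes can thus be removed (Corollary~\ref{cor:generic}).
\item The same error bound for all stationary points in a neighborhood that depends
neither on $\F$ nor on $\lambda$ (Theorem~\ref{thm:stat}).
\item A necessary and sufficient condition for \eqref{nmf} (Theorem~\ref{thm:nmf}).
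\end{itemize}
The comparison with \cite{DCM} involves two corrections to the statement given
there, which are explained in Remark~\ref{rem:correct}.

\subsection{Notation}
The rows of $\bH$ and $\Y$ are $h_k$ and $y_i$, and $\conv(\Y)$ is the convex hull of
the rows of $\Y$. We set $\overline\Y=[\Y\ \one]$ and
\[
\M=\{\Y\in\RR^{n\times p}:\rank\overline\Y\le K\},\qquad
\M^\circ=\{\Y\in\M:\rank\overline\Y=K\}.
\]
The closed set $\M$ contains every product $\W\bH$ with $\W$ stochastic, and
$\M^\circ$ is a manifold, open and dense in $\M$. Since
$\overline\X_0=\W_0\overline\bH_0$, both $\W_0$ and $\overline\bH_0$ have rank $K$.

We say that $\bH\in\RR^{K\times p}$ \emph{encloses} $\Y$ if
$\conv(\Y)\subseteq\conv(\bH)$. Define
\[
\D(\bH,\Y)=\sum_k\dist\big(h_k,\conv(\Y)\big)^2,\qquad
v(\Y)=\min\{\D(\bH,\Y):\bH\text{ encloses }\Y\}.
\]
A minimizer is called \emph{optimal} for $\Y$. Its uniqueness is always meant up to
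the order of the rows. We write $D_0=\D(\bH_0,\X_0)$, which vanishes exactly for
separable data. With $\Pi$ ranging over permutation matrices, let
\[
\rho(\bH)=\min_\Pi\|\bH-\Pi\bH_0\|,\qquad
\Err(\W,\bH)=\min_\Pi\big(\|\bH-\Pi\bH_0\|+\|\W-\W_0\Pi^\top\|\big).
\]
The constants $c,C>0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on
the noiseless data and on $\Omega$. Note that $\|\W\bH-\X_0\|\lesssim\Err(\W,\bH)$,
so $\Err$ also controls the forecasts.

\subsection{Related Works}
\paragraph{Archetypal analysis}
Javadi and Montanari \cite{JM} relaxed the method of \cite{CB}. Under
$\alpha$-uniqueness, they proved a linear error bound for a hard-constrained estimator
that knows the noise level, and they suggested that this assumption holds for generic
datasets. Their theorem and its masked version \cite{DCM} are the closest results to
ours. Behdin and Mazumder \cite{BM} avoid $\alpha$-uniqueness, but their bounds
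contain a non-separability term that does not vanish with the noise.

\paragraph{Stability of NMF}
Laurberg et al.\ \cite{L} showed that a unique nonnegative factorization depends
continuously on the data. Infinitesimal rigidity of such factorizations is due to
Krone and Kubjas \cite{KK}. Theorem~\ref{thm:nmf} combines these two ideas. Robustness
of the minimum-volume estimator is proved in \cite{BGS} under an expanded sufficiently
scattered condition. That condition, like $\alpha$-uniqueness, forces at least $K-1$
data points onto each facet of $\conv(\bH_0)$. Our condition allows a facet to carry a
single point.

\paragraph{Deterministic patterns of missing data}
Completion by successive minors is classical, see \cite{KTT}. Shapiro, Xie and Zhang
\cite{SXZ} study a generic well-posedness condition for local completion.
Proposition~\ref{prop:mask} follows these works, and also excludes approximate
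completions that escape to infinity.

\paragraph{Perturbation analysis}
The link between quadratic growth and stability, and the use of the theorems of
Hoffman and Ekeland in this context, are standard \cite{BS,DI}. The difficulty in
\eqref{amf} is to obtain bounds that are uniform as $\lambda\to0$, where the problem
loses identifiability. Semialgebraic programs are known to have quadratic growth after
a generic linear tilt of the objective \cite{DIL}. Here only the data may vary, and we
produce the required tilt by sliding data points along the facets of the simplex.

\section{Uniqueness and estimation guarantees}

\subsection{Completion from an arbitrary mask}
Our first assumption concerns the mask and does not involve the archetypes.

\begin{assumption}[Stable completion]
There are $\delta_0,C>0$ such that
\begin{equation}\tag{$\mathbb S$}\label{S}
\Y\in\M,\quad\|\T(\Y-\X_0)\|\le\delta_0\quad\Longrightarrow\quad
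\|\Y-\X_0\|\le C\|\T(\Y-\X_0)\| .
\end{equation}
\end{assumption}

\begin{proposition}\label{prop:mask}
(a) Suppose that the missing entries can be ordered as follows. Each one has a nonzero
cofactor in some $(K+1)\times(K+1)$ submatrix of $\overline\X_0$ whose other missing
entries come earlier. Then \eqref{S} holds. This covers the block mask under the
internal radius assumption of \cite{DCM}, which says that the first $n-N$ rows of
$\X_0$, and the rows of $\X_0$ restricted to the first $p-F$ columns, both have affine
dimension $d$.

(b) For every $\Omega$ and almost every $\X_0\in\M^\circ$, \eqref{S} holds if and only
if $\X_0$ is the only $\Y\in\M$ with $\T(\Y)=\T(\X_0)$.
\end{proposition}

\subsection{Robustness of the archetypal estimator}
We recall the assumption used so far.

\begin{definition}[$\alpha$-uniqueness, \cite{JM}]\label{def:alpha}
The factorization is $\alpha$-unique, with $\alpha>0$, if every $\bH$ enclosing $\X_0$
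satisfies
$\D(\bH,\X_0)^{1/2}\ge\D(\bH_0,\X_0)^{1/2}
+\alpha\{\D(\bH,\bH_0)^{1/2}+\D(\bH_0,\bH)^{1/2}\}$.
\end{definition}

By Lemma~\ref{lem:basic}, this holds for some $\alpha>0$ if and only if, for some $c>0$,
\begin{equation}\label{sharp}
\D(\bH,\X_0)^{1/2}\ge D_0^{1/2}+c\,\rho(\bH)\quad\text{for all $\bH$ enclosing }\X_0 .
\end{equation}
For non-separable data, \eqref{sharp} asks $\D$ to grow \emph{linearly} away from
$\bH_0$. Our second assumption follows from \eqref{sharp} by squaring.

\begin{assumption}[Quadratic uniqueness]
There is $\kappa>0$ such that
\begin{equation}\tag{$\mathbb Q$}\label{Q}
\D(\bH,\X_0)\ge D_0+\kappa\,\rho(\bH)^2\quad\text{for all $\bH$ enclosing }\X_0 .
\end{equation}
\end{assumption}

\begin{theorem}[Archetypes and weights estimation]\label{thm:main}
Under \eqref{S}, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{Q} holds.
\item[(ii)] There are $C,\Delta>0$ such that, whenever $\|\F\|\le\Delta$,
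$0<\lambda\le\Delta$ and $0\le\eta\le\Delta$, every $\eta$-solution of \eqref{amf}
satisfies
\begin{equation}\label{bound}
\Err(\W,\bH)\le C\big(\|\F\|+\lambda\sqrt{D_0}+\eta\big).
\end{equation}
\end{enumerate}
If $D_0=0$, then (i) holds, and \eqref{bound} with $\eta=0$ is valid for all $\lambda>0$.
\end{theorem}

\begin{remark}[The dependence on $\lambda$ is optimal]
Take $\T=\mathrm{Id}$ and $\F=0$. At a solution, optimality in $\W$ gives
$\|\X_0-\W\bH\|\le\sqrt n\,\rho(\bH)$, and optimality in $\bH$ gives
$\W^\top(\X_0-\W\bH)=\lambda(\bH-\V\X_0)$. Since
$\|\bH-\V\X_0\|\ge\sqrt{D_0}-\rho(\bH)$, we get
$\rho(\bH)\ge\lambda\sqrt{D_0}/(n+\lambda)$.
\end{remark}

\subsection{Generic uniqueness}
In this subsection $K\ge3$, since the case $K=2$ always has a separable factorization.
Fix an affine space $\Aff\subseteq\RR^p$ of dimension $d$. Convex bodies, boundaries
and facets are relative to $\Aff$, and bodies carry the Hausdorff metric. A body is
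\emph{smooth} if each boundary point has a single supporting hyperplane.

\begin{definition}[Blunt data]
A matrix $\Y\in\Aff^n\cap\M^\circ$ is \emph{blunt} if the following holds for each
optimal $\bH$. Every row $y_i$ on the boundary of $\conv(\bH)$ lies on only one facet,
and satisfies
\begin{equation}\label{blunt}
\langle h_k-\xi_k,\,y_i-\xi_k\rangle<0\quad\text{for all }k,
\end{equation}
where $\xi_k$ is the projection of $h_k$ onto $\conv(\Y)$.
\end{definition}

Thus the rows that touch the simplex play no part in the projections of its vertices.

\begin{theorem}[Genericity]\label{thm:generic}
There is an open dense set $\mathcal O$ of convex bodies of $\Aff$, containing all
smooth bodies, with the following properties.
\begin{enumerate}
\item[(a)] For every $n$, each $\X_0\in\Aff^n$ with $\conv(\X_0)\in\mathcal O$ is blunt.
\item[(b)] For every $n$, Lebesgue-almost every blunt $\X_0\in\Aff^n$ has a unique
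optimal matrix $\bH_0$, and \eqref{Q} holds.
\item[(c)] For every nonempty open $\mathcal O'\subseteq\mathcal O$ and all large $n$,
there is a nonempty open set of $\X_0\in\Aff^n$ with $\conv(\X_0)\in\mathcal O'$ that
have no $\alpha$-unique factorization, for any $\alpha>0$.
\end{enumerate}
\end{theorem}

For example, draw the rows independently from a density on $\Aff$ whose support has a
smooth convex body as its hull. The sample hulls converge to that body, so almost
surely \eqref{Q} holds for all large $n$. As in \cite{JM,BM}, the target $\bH_0$ is
here the optimal matrix of $\X_0$. Combining (b), Fubini's theorem,
Proposition~\ref{prop:mask}(b) and Theorem~\ref{thm:main} gives the next result.

\begin{corollary}[No assumption on the archetypes]\label{cor:generic}
Fix any mask. For almost every blunt $\X_0\in\M^\circ$ whose completion in $\M$ is
unique, the optimal factorization $\X_0=\W_0\bH_0$ is unique and statement (ii) of
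Theorem~\ref{thm:main} holds.
\end{corollary}

For blunt data, \eqref{Q} is necessary even if one considers only exact solutions.

\begin{proposition}\label{prop:exact}
Assume \eqref{S}, and let $\X_0$ be blunt with unique optimal matrix $\bH_0$. If
statement (ii) of Theorem~\ref{thm:main} holds for $\eta=0$, then \eqref{Q} holds.
\end{proposition}

\subsection{Robustness of the nonnegative estimator}
\begin{theorem}\label{thm:nmf}
Assume \eqref{S} and $\bH_0\ge0$. The solutions of \eqref{nmf} satisfy
$\Err(\W,\bH)\lesssim\|\F\|$ for all small $\F$ if and only if both of the following hold.
\begin{enumerate}
\item[(a)] Up to permutation and positive scaling, $\W_0\overline\bH_0$ is the only
nonnegative factorization of $\overline\X_0$ with inner dimension $K$.
\item[(b)] If $\dot\W\one=0$, $\dot\W\bH_0+\W_0\dot\bH=0$, and $(\dot\W,\dot\bH)$ is
nonnegative at the zero entries of $(\W_0,\bH_0)$, then $(\dot\W,\dot\bH)=0$.
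\end{enumerate}
\end{theorem}

\subsubsection*{Limitations and Discussion}
\begin{remark}[Comparison with the statement in \cite{DCM}]\label{rem:correct}
The assumption of \cite{DCM}, called $\T_\alpha$-uniqueness, is
Definition~\ref{def:alpha} with $\D(\cdot,\X_0)$ replaced by
$\widetilde\D(\cdot,\X_0)=\inf\{\D(\cdot,\N):\T(\N)=\T(\X_0)\}$. The two definitions
agree when nothing is missing. Appendix~\ref{app:examples} shows that two corrections
are needed. First, neither version implies recovery by \eqref{nmf}. Second, for
\eqref{amf} the assumption must be stated with $\D$, because $\widetilde\D$ can select
the wrong simplex. Theorem~\ref{thm:main} contains the corrected statement for
\eqref{amf}, and Theorem~\ref{thm:nmf} replaces the one for \eqref{nmf}.
\end{remark}

As in \cite{DCM}, our constants depend on the noiseless data and are not explicit. We
do not claim to improve the explicit constants of \cite{JM} in the $\alpha$-unique
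case. Also, ``almost every'' refers to all of $\M^\circ$: no consistency between
overlapping windows is imposed on $\X_0$.

\section{Stationary points of masked archetypal factorization}
Algorithms for \eqref{amf} only reach stationary points, and in practice they stop when
a residual is small. Our analysis covers such outputs.

\begin{definition}
A point $z\in\mathcal Z$ is \emph{$\eta$-stationary} if
$\langle\nabla\Psi(z),z'-z\rangle\ge-\lambda\eta\|z'-z\|$ for all $z'\in\mathcal Z$.
\end{definition}

\begin{theorem}\label{thm:stat}
Under \eqref{S} and \eqref{Q}, there are $r,\Delta,C>0$ such that, for
$\|\F\|\le\Delta$, $0<\lambda\le\Delta$ and $0\le\eta\le\Delta$, every $\eta$-stationary
point with $\Err(\W,\bH)\le r$ satisfies \eqref{bound}. Moreover, every
$\Delta$-solution has $\Err(\W,\bH)\le r$.
\end{theorem}

Consider any descent method that converges to a stationary point. If one of its
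iterates is a $\Delta$-solution, then its limit satisfies \eqref{bound} with $\eta=0$.
With the correction of Remark~\ref{rem:correct}, this is a local form of the conjecture
made in \cite{DCM}.

\begin{remark}
Some localization is needed. Form $\N$ by filling each column with the mean of its
observed entries, and take $\W=\one\one^\top/K$, $\V=\one\one^\top/n$ and $\bH=\V\N$. By
\eqref{stat} below, this point is stationary for all $\F$ and $\lambda$, although its
archetypes all coincide.
\end{remark}

\section{Discussion and Conclusion}
Linear robustness of \eqref{amf} rests on two separate properties: the mask must
determine the matrix stably, and the noiseless archetypal problem must have quadratic
growth. Linear growth is not needed, and it fails on open sets of datasets where the
estimator is robust. We leave open whether Theorem~\ref{thm:generic}(b) holds without
bluntness, and how to reach the neighborhood of Theorem~\ref{thm:stat} efficiently.

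\appendix
\section{Proofs}
The classical results and the lemmas used here are collected in
Appendix~\ref{app:lemmas}, which does not depend on this appendix.

\subsection{Proof of Proposition \ref{prop:mask}}
(a) For $\Y\in\M$, all minors of $\overline\Y$ of order $K+1$ vanish. By induction along
the ordering, when $\T(\Y)$ is close to $\T(\X_0)$, each missing entry of $\Y$ is a fixed
rational function of $\T(\Y)$ whose denominator is nonzero at $\T(\X_0)$. This gives
\eqref{S}. For the block mask, the assumption says that the first $n-N$ rows of $\W_0$
have rank $K$, and so does $\overline\bH_0$ without its $F$ future columns. Their product
has an invertible $K\times K$ submatrix. Border it with the row and the column of any
missing entry.

(b) Clearly \eqref{S} implies uniqueness. Let $m=\dim\M$, and let
$\mathcal U\subseteq\M^\circ$ be the semialgebraic set of uniquely completable matrices.
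The map $\T$ is injective on $\mathcal U$. We discard two semialgebraic subsets of
$\mathcal U$ of dimension less than $m$.

The first consists of the points where the differential of $\T|_{\M^\circ}$ is not
injective. If it had interior points, the differential would have constant rank less
than $m$ on an open subset of $\mathcal U$, contradicting injectivity. For the second, let
\[
\Gamma=\{(\T(\Y),\Y/(1+\|\Y\|)):\Y\in\M\}.
\]
The set $\mathrm{cl}(\Gamma)\setminus\Gamma$ has dimension less than $m$. So do its
projection $\mathcal B$ onto the first factor and, by injectivity, the set
$\mathcal U\cap\T^{-1}(\mathcal B)$, which we discard.

Let $\X_0$ be a remaining point of $\mathcal U$, and let $\Y_j\in\M$ satisfy
$\T(\Y_j)\to\T(\X_0)$. The sequence is bounded because $\T(\X_0)\notin\mathcal B$, so it
converges to $\X_0$ by uniqueness. Injectivity of the differential at $\X_0$ now gives
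\eqref{S}.\qed

\subsection{Proof of Theorem \ref{thm:stat}}
We take $r$ and then $\Delta$ small. The implicit constants below do not depend on them.
Order the archetypes so that the minimum in $\Err$ is attained at $\Pi=\I$, and set
\[
\Y=\W\bH,\qquad\E=\N-\Y,\qquad\R=\bH-\V\N,\qquad\beta=\|\F\|+\lambda(\|\R\|+\eta).
\]
For every direction $\dot z$ such that $z+t\dot z\in\mathcal Z$ for small $t>0$, we have
\begin{equation}\label{stat}
\langle\nabla\Psi(z),\dot z\rangle=
\langle\E,\dot\N-\dot\W\bH-\W\dot\bH\rangle
+\lambda\langle\R,\dot\bH-\dot\V\N-\V\dot\N\rangle\ge-\lambda\eta\|\dot z\| .
\end{equation}

\medskip\noindent{\bf Step 1: the completed matrix.}
Varying the hidden entries of $\N$ gives
$\|\T^\perp(\E-\lambda\V^\top\R)\|\le\lambda\eta$. Also $\T(\E)=\T(\X_0-\Y)+\F$. Hence
\begin{equation}\label{E}
\E=\T(\X_0-\Y)+O(\beta).
\end{equation}
It follows that $\|\R\|\lesssim1+\|\E\|\lesssim1+\lambda\|\R\|$, so $\|\R\|\lesssim1$ and
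$\beta\lesssim\Delta$.

Let $\delta=\|\Y-\X_0\|\lesssim r$. Lemma~\ref{lem:transport} gives $\X_0=\W'\bH'$ with
$\W'$ stochastic and $(\dot\W,\dot\bH):=(\W'-\W,\bH'-\bH)=O(\delta)$. We have
$\dot\W\bH+\W\dot\bH=\X_0-\Y+O(\delta^2)$. Using this direction in \eqref{stat} yields
$\langle\E,\X_0-\Y\rangle\lesssim\|\E\|\delta^2+\beta\delta$. By \eqref{S} and \eqref{E},
\[
\delta^2\lesssim\|\T(\X_0-\Y)\|^2\lesssim\delta^3+\beta\delta .
\]
Since $r$ is small, $\delta\lesssim\beta$. Therefore
\begin{equation}\label{close}
\N=\X_0+O(\beta),\qquad(\W,\bH)=(\W',\bH')+O(\beta).
\end{equation}

\medskip\noindent{\bf Step 2: the penalty residual.}
Let $u$ be the $k$th row of $\V$ and $u'$ any probability vector. By \eqref{stat} and
\eqref{close},
$\langle h_k-u\X_0,(u'-u)\X_0\rangle\le C(\beta+\eta)\|u'-u\|$. With the notation $\Res$
of Appendix~\ref{app:lemmas}, Lemma~\ref{lem:proj} gives
\begin{equation}\label{R}
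\R=\Res(\bH)+O(\beta+\eta).
\end{equation}

\medskip\noindent{\bf Step 3: a feasible direction that preserves the fit.}
Both $\W'$ and $\W_0$ have the column space of $\overline\X_0$. Hence
$\W'=\W_0(\I+\A')$ and $\bH'=(\I+\A')^{-1}\bH_0$, where $\A'$ is small and lies in the cone
$\mathcal C$ of Lemma~\ref{lem:radial}. Let $Z$ be the set of zero entries of $\W$. Since
$r$ is small, $\W_0$ vanishes on $Z$, so $\W_0\A'=\W'-\W=O(\beta)$ on $Z$. By Hoffman's
bound, there is $\A\in\mathcal C$ with
\[
\W_0\A=0\text{ on }Z,\qquad\|\A-\A'\|\lesssim\beta .
\]
The constant is uniform because there are finitely many possible sets $Z$. Put $a=\|\A\|$
and $\bH_\A(t)=(\I+t\A)^{-1}\bH_0$. Then
\begin{equation}\label{param}
\W=\W_0(\I+\A)+O(\beta),\qquad\bH=\bH_\A(1)+O(\beta).
\end{equation}
For a constant $L$, define
\[
\B=-(\I+\A)^{-1}\A+L\beta a\,(\one\one^\top/K-\I).
\]
We have $\B\one=0$. On $Z$, the entries of $\W(\I+\A)^{-1}\A=\W_0\A+O(\beta a)$ are
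$O(\beta a)$, while those of $\W(\one\one^\top/K-\I)$ equal $1/K$. For $L$ large enough,
$\W\B\ge0$ on $Z$. Thus $(\dot\W,\dot\bH)=(\W\B,-\B\bH)$ is a feasible direction, of norm
$O(a)$.

For this direction $\dot\W\bH+\W\dot\bH=0$ exactly. The first term of \eqref{stat}
disappears, and we may divide by $\lambda$ to get $\langle\R,\B\bH\rangle\lesssim\eta a$.

\medskip\noindent{\bf Step 4: conclusion.}
By \eqref{param}, $\B\bH=\dot\bH_\A(1)+O(\beta a)$, where
$\dot\bH_\A(1)=-(\I+\A)^{-1}\A(\I+\A)^{-1}\bH_0=O(a)$. The map $\Res$ is Lipschitz, so
Lemma~\ref{lem:radial}, \eqref{R} and \eqref{param} give
\[
a^2\lesssim\langle\Res(\bH_\A(1)),\dot\bH_\A(1)\rangle\lesssim(\beta+\eta)a .
\]
Hence $\Err(\W,\bH)\lesssim a+\beta\lesssim\beta+\eta$. Using \eqref{R} again,
$\|\R\|\le\sqrt{D_0}+C(\beta+\eta)$, and so
$\beta\le\|\F\|+\lambda\sqrt{D_0}+C\lambda(\beta+\eta)$. For small $\Delta$ this proves
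\eqref{bound}.

Finally, \eqref{Q} makes $\bH_0$ the unique optimal matrix, and $\bH_0$ determines $\W_0$.
The last assertion follows from Lemma~\ref{lem:local} after decreasing $\Delta$.\qed

\subsection{Proof of Theorem \ref{thm:main}}
\noindent{\bf Part 1: (i) implies (ii).}
An exact solution is $0$-stationary, so Theorem~\ref{thm:stat} applies to it. Let $z$ be
an $\eta$-solution with $\eta>0$. Ekeland's principle gives an $\eta$-solution $z'$ with
$\|z'-z\|\le\eta$ that minimizes $\Psi+\lambda\eta\|\cdot-z'\|$ on $\mathcal Z$. This point
is $\eta$-stationary. Thus \eqref{bound} holds at $z'$, and hence at $z$.

\medskip\noindent{\bf Part 2: (ii) implies (i).}
Take $\F=0$ and let $\lambda\to0$. Exact solutions satisfy $\rho(\bH)\to0$ by (ii). By
Lemma~\ref{lem:local}, $\bH_0$ is optimal and $\N\to\X_0$. Since
$2\Psi/\lambda\ge\D(\bH,\N)$, we obtain
$\liminf_{\lambda\to0}2\min\Psi/\lambda\ge D_0$.

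Now let $\bH$ enclose $\X_0$, with $\D(\bH,\X_0)<D_0+2\eta^2$ and $0<\eta\le\Delta$. For
suitable $\W$ and $\V$, the point $(\W,\bH,\V,\X_0)$ has $\Psi=\lambda\D(\bH,\X_0)/2$. It
is therefore an $\eta$-solution for all small $\lambda$, and (ii) gives
$\rho(\bH)\le C\eta$. Taking the infimum over $\eta$ proves the inequality in \eqref{Q}
whenever $\D(\bH,\X_0)<D_0+2\Delta^2$. Lemma~\ref{lem:basic}(a) concludes.

\medskip\noindent{\bf Part 3: separable data.}
If $D_0=0$, then $\conv(\bH_0)=\conv(\X_0)$. Definition~\ref{def:alpha} holds with
$\alpha=1$, so \eqref{Q} holds. It remains to treat $\lambda\ge\Delta$ for small $\F$.
Write $\bH_0=\V_0\X_0$ with $\V_0$ stochastic. The point
$(\W_0,\V_0(\X_0+\F),\V_0,\X_0+\F)$ has zero penalty and $\Psi\lesssim\|\F\|^2$. So at a
solution, $\N-\W\bH$ and $\bH-\V\N$ are $O(\|\F\|)$. By \eqref{S}, so are $\W\bH-\X_0$ and
$\N-\X_0$. Lemma~\ref{lem:transport} gives $\X_0=\W'\bH'$ with
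$(\W',\bH')=(\W,\bH)+O(\|\F\|)$. Then $\D(\bH',\X_0)\lesssim\|\F\|^2$, and
$\rho(\bH')\lesssim\|\F\|$ by \eqref{Q}. After reordering, the identity
$(\W'-\W_0)\overline\bH_0=\W'(\overline\bH_0-\overline{\bH'})$ bounds $\W'-\W_0$ as well.\qed

\subsection{Proof of Theorem \ref{thm:generic}}
\noindent{\bf Part (a).}
Smooth bodies are dense. It is enough to show that every matrix whose hull is close to a
smooth body $\mathcal K$ is blunt, and to let $\mathcal O$ be the union of these open
neighborhoods.

Otherwise, take non-blunt matrices whose hulls tend to $\mathcal K$, each with an optimal
matrix and a boundary row that violate the definition. By Lemma~\ref{lem:basic}(c), along
a subsequence these converge to a simplex $\conv(\bH)\supseteq\mathcal K$ and a point
$y\in\mathcal K$ on one of its facets. There are two cases.

In the first case $y$ lies on two facets, which contradicts smoothness. In the second,
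$\langle h_k-\xi_k,y-\xi_k\rangle=0$ for some $k$, where $\xi_k$ is the projection of
$h_k$ onto $\mathcal K$. The vertex $h_k$ lies on $d\ge2$ facets, so
$h_k\notin\mathcal K$ by smoothness. Thus $h_k-\xi_k$ is a nonzero outer normal to
$\mathcal K$ at $y$. By smoothness it is an outer normal to the facet through $y$, whence
$\langle h_k-\xi_k,h_k-y\rangle\le0$. But this inner product equals $\|h_k-\xi_k\|^2>0$.

\medskip\noindent{\bf Part (b).}
The function $v$ is semialgebraic on $\Aff^n\cap\M^\circ$, so it is $C^2$ near almost every
point. Let $\Y$ be a blunt point of this kind, and let $\bH$ be optimal for $\Y$. We use
the notation of Lemma~\ref{lem:blunt}.

\emph{Uniqueness.} Let $g_i$ be the gradient of $v$ with respect to $y_i\in\Aff$, and fix
an interior point $o$ of $\conv(\Y)$. We recover $\conv(\bH)$ from the vectors $g_i$.
\begin{itemize}
\item Let $i\in I_l$. By Lemma~\ref{lem:blunt}(a), a small move of $y_i$ within
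$\conv(\bH)$ cannot increase $v$. So $g_i$ is a nonnegative multiple of the outer normal
to facet $l$.
\item Replace $y_i$ by $(1-s)y_i+sh_l$ for all $i\in I_l$. By Lemma~\ref{lem:blunt}(a,b),
$v$ decreases by at least $cs$. So $g_i\ne0$ for some $i\in I_l$.
\item Let $y_i$ be interior to $\conv(\bH)$. Replacing it by $y_i+s(y_i-o)$, with $s>0$
small, can only enlarge the hull of the data and keeps it inside $\conv(\bH)$. So
$\langle g_i,y_i-o\rangle\le0$.
\end{itemize}
Consequently
\[
\conv(\bH)=\bigcap_{i:\ \langle g_i,y_i-o\rangle>0}\{x\in\Aff:\langle g_i,x-y_i\rangle\le0\}.
\]
The right-hand side does not depend on $\bH$, so the optimal matrix is unique.

\emph{Growth.} For small $\tau$ of either sign, $\bH$ encloses $\Y^{lm}(\tau)$. By
Lemma~\ref{lem:blunt}(a), the $C^2$ function $\tau\mapsto v(\Y^{lm}(\tau))$ has a local
maximum at $0$. Its derivative vanishes there, so $v(\Y^{lm}(\tau))\ge v(\Y)-C\tau^2$.
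Lemmas~\ref{lem:blunt}(c) and~\ref{lem:basic}(a) give \eqref{Q}.

\medskip\noindent{\bf Part (c).}
Fix an interior point $o$ of the hull of the data. Describe an enclosing simplex by $K$
affine functions $f_k$ that vanish on its facets and satisfy $f_k(o)=1$. These are smooth
local coordinates for $\bH$. The enclosure constraint is the product of the convex
constraints ``$f_k\ge0$ on the data''.

\emph{An obstruction.} Suppose that an optimal simplex has $\D>0$ and a facet with fewer
than $d$ data points. The corresponding $f_k$ can move both ways along a line while still
vanishing on these points, and the simplex remains enclosing. Since $\D^{1/2}$ is
differentiable along this line, \eqref{sharp} fails. We now build an open set of data on
which this happens.

\emph{Adding one point.} Polytopes are dense, so for large $n$ the matrices with hull in
$\mathcal O'$ form a nonempty open set. We may therefore assume that some $\Y$ with hull in
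$\mathcal O'$ has an $\alpha$-unique factorization, with archetypes $\bH$. Since $\Y$ is
blunt, $v(\Y)>0$ by Lemma~\ref{lem:blunt}. Hence
\begin{equation}\label{lin}
\D(\bH',\Y)\ge v(\Y)+c\|\bH'-\bH\|\quad\text{for enclosing $\bH'$ near }\bH .
\end{equation}
Fix $l$ and put the origin at $h_l$. For positive $t=(t_k)_{k\ne l}$, let $\bH_t$ have rows
$0$ and $t_kh_k$. A point $x$ of the cone generated by the $h_k$ lies in $\conv(\bH_t)$
exactly when $\sum_{k\ne l}w_k(x)/t_k\le1$. The function $\psi(t)=\D(\bH_t,\Y)$ is convex
and $C^1$, and $\partial_k\psi(\one)>0$ by \eqref{lin}. For small $s\ge0$, put
$t^s=(1+s)\one$ and define a point $x_s$ by
\[
w_k(x_s)=(1+s)\,\frac{\partial_k\psi(t^s)}{\sum_{j\ne l}\partial_j\psi(t^s)}>0,\qquad k\ne l .
\]
The point $t=\one$ minimizes $\psi$ under the enclosure constraints, which are convex and
strictly feasible. Its KKT conditions read
$\partial_k\psi(\one)=\sum_{i\in I_l}\mu_iw_k(y_i)$ with $\mu_i\ge0$. So $x_0$ is a convex
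combination of the rows $y_i$, $i\in I_l$, and it satisfies \eqref{blunt}.

Let $\Y_s$ be $\Y$ with the row $x_s$ appended. As $s\to0$, its hull tends to $\conv(\Y)$,
so its optimal matrices tend to $\bH$. By the argument of Lemma~\ref{lem:blunt}(a),
$\D(\cdot,\Y_s)=\D(\cdot,\Y)$ on a fixed neighborhood of $\bH$.

\emph{The optimal matrix of $\Y_s$.} Let $f^0$ be the coordinates of $\bH$. By \eqref{lin},
the derivative of $\D(\cdot,\Y)$ at $f^0$ in any feasible direction $f_k-f_k^0$ is at least
$c\|f_k-f_k^0\|$. By continuity of the gradient, the same holds with $c/2$ at all points
near $f^0$. Take an optimal simplex of $\Y_s$ and reset $f_k$ to $f_k^0$, for some $k\ne l$.
The result still encloses $\Y_s$, and $\D$ strictly decreases unless $f_k=f_k^0$. Hence the
optimal simplex is some $\bH_t$.

The matrix $\bH_{t^s}$ encloses $\Y_s$. If $\bH_t$ also does and $t\ne t^s$, then strict
convexity of $t\mapsto\sum_{k\ne l}w_k(x_s)/t_k$ gives
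$\sum_{k\ne l}w_k(x_s)(t_k-t_k^s)>0$. This says that
$\langle\nabla\psi(t^s),t-t^s\rangle>0$, so $\psi(t)>\psi(t^s)$. Thus, for small $s>0$, the
unique optimal matrix of $\Y_s$ is $\bH_{t^s}$, and its facet $l$ contains only $x_s$.

By Lemma~\ref{lem:basic}(c), for all data near $\Y_s$, each optimal simplex has $\D>0$ and a
facet with at most one data point. As $d\ge2$, the obstruction applies. Larger $n$ are
obtained by first appending interior points to $\Y_s$.\qed

\subsection{Proof of Proposition \ref{prop:exact}}
By \eqref{S}, the differential of $\T|_{\M^\circ}$ is injective at $\X_0$. So $\T$ is
bi-Lipschitz on a neighborhood of $\X_0$ in $\M$, and this neighborhood contains every
$\Y\in\M$ with $\T(\Y)$ close to $\T(\X_0)$. Hence \eqref{S} also holds at all points of
$\M$ near $\X_0$.

Use the notation of Lemma~\ref{lem:blunt} with $(\Y,\bH)=(\X_0,\bH_0)$, and let
$\Y'=\Y^{lm}(\tau)$. Observe $\X=\T(\Y')$ and let $\lambda\to0$. Lemma~\ref{lem:local} at
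$\Y'$, together with the assumed bound at $\X_0$, gives an optimal matrix $\bH'$ for $\Y'$
with $\|\bH'-\bH\|\lesssim\tau$. Then $w'_l=O(\tau)$ on facet $l$ of $\conv(\bH)$. For
$i\in I_l$,
\[
w'_l(y_i)=w'_l(y'_i)+\tau\big(w'_l(y_i)-w'_l(h_m)\big)\ge-C\tau^2 .
\]
All other coordinates $w'_k(y_i)$ are nonnegative. A dilation of $\bH'$ about its centroid
by $1+O(\tau^2)$ therefore encloses $\Y$. By Lemma~\ref{lem:blunt}(a),
$v(\Y)\le\D(\bH',\Y)+C\tau^2=v(\Y')+C\tau^2$. Lemmas~\ref{lem:blunt}(c)
and~\ref{lem:basic}(a) give \eqref{Q}.\qed

\subsection{Proof of Theorem \ref{thm:nmf}}
\noindent{\bf Part 1: sufficiency.}
Suppose that there are solutions with $\F_j\to0$ and $\Err(\W_j,\bH_j)>j\|\F_j\|$.
Optimality gives $\|\T(\W_j\bH_j-\X_0)\|\le2\|\F_j\|$, so
$\|\W_j\bH_j-\X_0\|\lesssim\|\F_j\|$ by \eqref{S}. For large $j$ the matrix $\W_j$ has rank
$K$, so the diagonal matrix $\Lambda_j$ of its column sums is invertible. The nonnegative
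matrices $\W_j\Lambda_j^{-1}$ and $\Lambda_j\overline\bH_j$ have bounded column sums. By
(a), along a subsequence and after reordering, they converge to $\W_0\Lambda^{-1}$ and
$\Lambda\overline\bH_0$, with $\Lambda$ positive diagonal. The last column gives
$\Lambda_j\to\Lambda$, so $(\W_j,\bH_j)\to(\W_0,\bH_0)$. Any limit point of the normalized
differences $(\W_j-\W_0,\bH_j-\bH_0)$ contradicts (b).

\medskip\noindent{\bf Part 2: necessity.}
Let $\overline\X_0=\bU[\bG\ g]$ be a nonnegative factorization. For $t>0$, put
$\Lambda=\diag(g+t\one)$ and $\Sigma=\diag(\one+t\bU\one)$. The pair
$(\Sigma^{-1}\bU\Lambda,\Lambda^{-1}\bG)$ is feasible and fits the observation
$\T(\Sigma^{-1}\X_0)$ exactly. As $t\to0$, the error bound forces $\bU\diag(g)=\W_0$ up to
permutation. Since $\W_0$ has rank $K$, this proves (a). If $(\dot\W,\dot\bH)\ne0$ violates
(b), then $(\W_0+t\dot\W,\bH_0+t\dot\bH)$ is a solution for $\F=t^2\T(\dot\W\dot\bH)$ and
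small $t>0$. Its error is of order $t$, a contradiction.\qed

\subsection{Examples for Remark \ref{rem:correct}}\label{app:examples}
In both examples the mask is a block, the last column is the future, and each listed row
appears twice, once fully observed and once with its last entry hidden. The internal radius
assumption holds.

\paragraph{The nonnegative estimator}
Let both the archetypes and the data be $(1,1,1)$ and $(2,1,2)$. Every enclosing $\bH$ has
$\widetilde\D(\bH,\X_0)\ge\frac12\D(\bH,\bH_0)$ and $\D(\bH_0,\bH)=0$, so both versions of
$\alpha$-uniqueness hold. Yet every small dilation of $\bH_0$ solves \eqref{nmf} with $\F=0$.

\paragraph{The archetypal estimator}
Let $K=3$, let $\W_0$ have rows $(1-s)e_k+se_l$ for $k\ne l$, and let $\bH_0=[\I\ \ Me_3]$.
An enclosing matrix has the form $\bH=\bG\bH_0$, where $\bG$ encloses $\W_0$. Moreover
$\widetilde\D(\bH,\X_0)=\D(\bG,\W_0)$. Indeed, an arbitrarily small change gives the convex
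weights on the six incomplete rows rank $3$, and the hidden entries can then match the last
column of $\bH$ exactly.

Near $\I$, write $\bG=(\I+\A)^{-1}$ with $\A\one=0$. Enclosure gives
$(1-s)A_{km}+sA_{lm}\ge0$ for distinct $k,l,m$. For $s\le1/4$ this implies
$A_{km}+A_{lm}\ge\frac12(|A_{km}|+|A_{lm}|)$, so $-\tr\A\ge c\|\A\|$. The difference between
$e_k$ and its projection onto $\conv(\W_0)$ is $\frac{3s}2(e_k-\one/3)$. By convexity,
\[
\D(\bG,\W_0)-\D(\I,\W_0)\ge3s\tr(\bG-\I)\ge cs\|\A\|
\]
on a neighborhood of $\I$ that does not depend on $s$. Away from the permutation matrices,
compactness bounds $\D(\bG,\W_0)$ below by a positive constant, uniformly for small $s$,
whereas $\D(\I,\W_0)=O(s^2)$. By Lemma~\ref{lem:basic}(a,b), $\T_\alpha$-uniqueness
therefore holds for a fixed small $s$ and every $M>0$.

However, $\D(\bH_0,\X_0)\ge s^2M^2$. The matrix $\bG$ with rows $e_1$, $2e_2-e_1$ and
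$(1-\frac s2)e_3+\frac s2e_1$ encloses $\W_0$, because each row $x$ of $\W_0$ satisfies
$x_2/2+x_3/(1-s/2)\le1$. It gives $\D(\bG\bH_0,\X_0)\le s^2M^2/4+C$, with $C$ independent of
$M$. So $\bH_0$ is not optimal for large $M$. By Lemma~\ref{lem:local}, the solutions of
\eqref{amf} stay away from $\bH_0$ as $\F\to0$ and $\lambda\to0$.

\section{Auxiliary Lemmas}\label{app:lemmas}
\subsection{Classical results}
\begin{itemize}
\item \emph{Hoffman's bound} \cite{Ho}. The distance from a point to the nonempty solution
set of a system of linear equations and inequalities is at most a constant times the
violation of the system. The constant depends only on the coefficient matrix.
\item \emph{Ekeland's principle} \cite{Ek}. Let $f$ be continuous and bounded below on a
closed subset of a Euclidean space, and let $f(z)\le\inf f+ab$ with $a,b>0$. Then some $z'$
with $f(z')\le f(z)$ and $\|z'-z\|\le a$ minimizes $f+b\|\cdot-z'\|$ on that set.
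\item \emph{Projections} \cite{FP}. Let $\Res(\bH)$ be $\bH$ minus its rowwise projection
onto $\conv(\X_0)$. The map $\Res$ is $1$-Lipschitz, and it is affine on each of finitely
many closed convex polyhedra covering the space. The function $\D(\cdot,\X_0)$ is convex,
with gradient $2\Res$. Projection onto a convex body is jointly continuous in the point and
the body.
\item \emph{Semialgebraic sets} \cite{BCR}. Sets defined by first-order polynomial formulas
are semialgebraic. Semialgebraic maps do not increase dimension, and injective ones preserve
it. For nonempty semialgebraic $S$, $\dim(\mathrm{cl}(S)\setminus S)<\dim S$. A semialgebraic
function on an open set is $C^2$ outside a closed subset of smaller dimension.
\end{itemize}

\subsection{Lemmas on the estimator}
\begin{lemma}\label{lem:basic}
(a) If $\bH_0$ is the unique optimal matrix, it suffices to check \eqref{Q} or \eqref{sharp}
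near $\bH_0$.
(b) On enclosing matrices, $\sigma(\bH):=\D(\bH,\bH_0)^{1/2}+\D(\bH_0,\bH)^{1/2}$ satisfies
$\rho\lesssim\sigma\le2\rho$.
(c) If the hulls of matrices $\Y_j$ converge to a convex body $\mathcal K$ of $\Aff$, their
optimal matrices are bounded, and all limit points are optimal for $\mathcal K$.
\end{lemma}
\begin{proof}
(a) The set of enclosing matrices is closed, and $\D(\bH,\X_0)\ge\|\bH\|^2/2-C$. This handles
large $\bH$, and compactness handles the remaining ones.

(b) The upper bound is immediate. Since $\rho\lesssim1+\sigma$, we may assume that $\sigma$
is small. The $k$th archetype is within $\sigma$ of $\conv(\bH)$. So some row of $\bH$ has
$k$th barycentric coordinate, relative to $\bH_0$, at least $1-C\sigma$. Its other
coordinates are at least $-C\sigma$, so it is within $C\sigma$ of that archetype. Different
$k$ give different rows.

(c) Any slight dilation of an optimal simplex of $\mathcal K$ encloses $\Y_j$ for large $j$.
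Conclude by coercivity and continuity of $\D$.
\end{proof}

\begin{lemma}[Moving a factorization]\label{lem:transport}
For each $b>0$ there are $\delta_1,C>0$ with the following property. Let $\W$ be stochastic,
let $\|\bH\|\le b$, and let $\W\bH$ and $\Y'\in\M$ be within $\delta_1$ of $\X_0$. Then
$\Y'=\W'\bH'$ with $\W'$ stochastic and
$\|\W'-\W\|+\|\bH'-\bH\|\le C\|\Y'-\W\bH\|$.
\end{lemma}
\begin{proof}
Let $\delta=\|\Y'-\W\bH\|$. The $K$th singular value of $\W\overline\bH$ is bounded below and
both factors are bounded, so their pseudoinverses are bounded. Put $\bH_1=\W^\dagger\Y'$.
Since $\W^\dagger\one=\one$, we have
$\overline\bH_1=\W^\dagger\overline{\Y'}=\overline\bH+O(\delta)$. This matrix has rank $K$, so
its row space equals that of $\overline{\Y'}$. Hence
$\W_1=\overline{\Y'}\,\overline\bH_1^\dagger$ satisfies $\W_1\bH_1=\Y'$, $\W_1\one=\one$ and
\[
\W_1-\W=(\overline{\Y'}-\W\overline\bH_1)\overline\bH_1^\dagger=O(\delta).
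\]
The entries of $\W_1$ are thus at least $-C\delta$. With $t=KC\delta$ and
$\B=(1-t)\I+t\one\one^\top/K$, take $\W'=\W_1\B$ and $\bH'=\B^{-1}\bH_1$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Assume \eqref{S}. Then \eqref{amf} has a solution for all small $\F$ and $\lambda$. Any
sequence of $\eta$-solutions with $\F,\lambda,\eta\to0$ is bounded. Each of its limit points
has $\W\bH=\N=\X_0$, with $\bH$ optimal for $\X_0$.
\end{lemma}
\begin{proof}
Let $\X_0=\W_*\bH_*$ with $\bH_*$ optimal, and let $\V_*$ attain $\D(\bH_*,\X_0)$. Comparison
with $(\W_*,\bH_*,\V_*,\X_0+\F)$ gives $2\Psi\le\|\F\|^2+C\lambda$ at every $\eta$-solution
with $\eta\le1$. By \eqref{S}, $\W\bH$ and $\N$ are then within $C(\|\F\|+\sqrt\lambda)$ of
$\X_0$. For fixed $\lambda$ the penalty bounds $\bH$, so a solution exists.

By Lemma~\ref{lem:transport}, $\W\bH=\W'\bH'$ with $(\W',\bH')\to(\W_*,\bH_*)$. The point
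$(\W',\bH',\V_*,\N)$ has the same fit as $z$, so
\[
\D(\bH,\N)\le\|\bH'-\V_*\N\|^2+2\eta^2\longrightarrow v(\X_0).
\]
This bounds $\bH$ and shows that its limit points are optimal.
\end{proof}

\begin{lemma}[Approximate projection]\label{lem:proj}
Let $u$ be a probability vector and $\tau\ge0$. Suppose that
$\langle h-u\X_0,(u'-u)\X_0\rangle\le\tau\|u'-u\|$ for all probability vectors $u'$. Then the
projection $\xi$ of $h$ onto $\conv(\X_0)$ satisfies $\|\xi-u\X_0\|\lesssim\tau$.
\end{lemma}
\begin{proof}
Hoffman's bound gives a probability vector $u'$ with $u'\X_0=\xi$ and
$\|u'-u\|\lesssim\|\xi-u\X_0\|$. Since $\langle h-\xi,\xi-u\X_0\rangle\ge0$, we obtain
$\|\xi-u\X_0\|^2\le\langle h-u\X_0,\xi-u\X_0\rangle\lesssim\tau\|\xi-u\X_0\|$.
\end{proof}

\begin{lemma}[Radial derivative]\label{lem:radial}
Let $\mathcal C$ be the cone of $\A\in\RR^{K\times K}$ such that $\A\one=0$ and $\W_0\A$ is
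nonnegative at the zero entries of $\W_0$. Put $\bH_\A(t)=(\I+t\A)^{-1}\bH_0$. Under
\eqref{Q}, all small $\A\in\mathcal C$ satisfy
$\langle\Res(\bH_\A(1)),\dot\bH_\A(1)\rangle\ge c\|\A\|^2$.
\end{lemma}
\begin{proof}
Let $a=\|\A\|$ and $\varphi(t)=\D(\bH_\A(t),\X_0)$. Every affine piece of $\Res$ that meets a
small ball around $\bH_0$ contains $\bH_0$. So $\Res$ is affine on the segment from $\bH_0$ to
$\bH_0-2\A\bH_0$. Uniformly for $t\in[0,2]$, and for some $\bG=O(a)$,
\[
\Res(\bH_\A(t))=\Res(\bH_0)+t\bG+O(a^2),\qquad
\dot\bH_\A(t)=-\A\bH_0+2t\A^2\bH_0+O(a^3).
\]
Thus $\varphi'(t)=2\langle\Res(\bH_\A(t)),\dot\bH_\A(t)\rangle$ is affine in $t$ up to
$O(a^3)$, and
\[
\varphi'(1)=\tfrac12\big(\varphi(2)-\varphi(0)\big)+O(a^3).
\]
For small $\A\in\mathcal C$ the matrix $\W_0(\I+2\A)$ is stochastic, so $\bH_\A(2)$ encloses
$\X_0$. Also $\|\A\bH_0\|=\|\A\overline\bH_0\|\ge ca$. Hence \eqref{Q} gives
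$\varphi(2)-\varphi(0)\ge ca^2$.
\end{proof}

\subsection{A lemma on blunt data}
Let $\Y$ be blunt and let $\bH$ be optimal for $\Y$. Write $w_k$ and $w'_k$ for the
barycentric coordinates on $\Aff$ relative to $\bH$ and to a nearby $\bH'\in\Aff^K$. Facet
$l$ is the one opposite to $h_l$, and $I_l=\{i:w_l(y_i)=0\}$. For $m\ne l$, let
$\Y^{lm}(\tau)$ be obtained by replacing $y_i$ with $(1-\tau)y_i+\tau h_m$ for all $i\in I_l$.

\begin{lemma}\label{lem:blunt}
No $h_k$ lies in $\conv(\Y)$. Moreover, the following hold for $\bH'$ near $\bH$ and
$\Y'\in\Aff^n$ near $\Y$.
\begin{enumerate}
\item[(a)] If $\Y'$ differs from $\Y$ only in rows indexed by $\bigcup_lI_l$, then
$\D(\bH',\Y')=\D(\bH',\Y)$.
\item[(b)] If $\bH'$ encloses $\Y'$ and $w'_l\ge s$ on all rows of $\Y'$, with $s\ge0$ small,
then $v(\Y')\le\D(\bH',\Y')-cs$. In particular, each $I_l$ is nonempty.
\item[(c)] Suppose that $v(\Y^{lm}(\tau))\ge v(\Y)-C\tau^2$ for all $l\ne m$ and small
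$\tau>0$. Then $\D(\bH',\Y)\ge v(\Y)+c\|\bH'-\bH\|^2$ whenever $\bH'$ encloses $\Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $h_k\in\conv(\Y)$, then $h_k$ is an extreme point of $\conv(\Y)$. It is therefore a
boundary row, and it violates \eqref{blunt}.

(a) The strict inequalities \eqref{blunt} persist for $(\bH',\Y)$ and for $(\bH',\Y')$. A row
that satisfies them has weight zero in every convex representation of the projection of
$h'_k$. Both projections are therefore the projection onto the hull of the remaining rows.

(b) Choose $k$ maximizing $\|h_k-h_l\|$. The point $\xi_k\ne h_k$ lies in the ball with center
$h_l$ and radius $\|h_k-h_l\|$, so $\langle h_k-\xi_k,h_k-h_l\rangle>0$. By continuity of the
gradient, replacing $h'_k$ with $(1-s)h'_k+sh'_l$ decreases $\D(\cdot,\Y')$ by at least $cs$.
The coordinates $w'_k$ and $w'_l$ become $w'_k/(1-s)$ and $w'_l-sw'_k/(1-s)$, and the others
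do not change. They remain nonnegative on $\Y'$, because $w'_l\ge s$ and $w'_k\le1-s$ there.

(c) Let $t=\|\bH'-\bH\|$ and $B_{ml}=w'_l(h_m)$. Then $\bH=\B\bH'$ and $\B\one=\one$, so
$\max_{m\ne l}|B_{ml}|\ge ct$ for some $l$. For any $i\in I_l$,
\[
0\le w'_l(y_i)=\sum_{m\ne l}w_m(y_i)B_{ml},
\]
and all weights in this sum are positive by bluntness. Hence $B_{ml}\ge ct$ for some $m\ne l$.

For small $\tau>0$, it follows that $w'_l\ge c\tau t$ on the moved rows of $\Y^{lm}(\tau)$.
Their other coordinates stay positive. On the unmoved rows, $w'_l$ is bounded below by a
positive constant. By (a), (b) and the hypothesis,
\[
\D(\bH',\Y)\ge v(\Y^{lm}(\tau))+c\tau t\ge v(\Y)+c\tau t-C\tau^2 .
\]
Choosing $\tau=ct/(2C)$ proves the claim.
\end{proof}

\end{document}
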